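# SECOND-ORDER PROPERTIES OF MOREAU ENVELOPES AVERAGED OVER METRICS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Moreau envelope of a function $f$ on $\mathbb R^n$ depends on a Euclidean metric, and in general no choice of metric makes it twice differentiable. We ask what happens when it is averaged over the metric. For a compactly supported probability law on the positive definite matrices, the average is $\mathcal C^\infty$ off the set of minimizers, for every closed proper convex $f$, if and only if the law satisfies an explicit Fourier condition. The least dimension of an affine family carrying such a law is the least target dimension of a nonsingular symmetric bilinear map on $\mathbb R^n$. It is at most $2n-1$, with equality for $n=2^j+1$, $j\ge1$. For these laws, at a prox-regular global minimizer with quadratic growth, the averages at all small scales are locally $\mathcal C^2$ exactly when $f$ has a generalized quadratic second epi-derivative at that one point. For convex $f$ and a suitable law of full support, quadratic growth makes the average locally strongly convex. If $f$ is also twice epi-differentiable at the minimizer, the exact Newton iteration for the average converges locally and superlinearly.

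**Keywords.** Moreau envelopes, variable metrics, prox-regularity, second-order epi-derivatives, strict Hessians, quadratic growth, Newton's method, nonsingular bilinear maps.

*Mathematics Subject Classification.* Primary 49J52, 49J53; Secondary 90C25, 57R40.

## 1. Introduction

Consider the problem of minimizing a proper, lower semicontinuous (l.s.c.) function $f:\mathbb R^n\to\mathbb R\cup\{\infty\}$. Let $\mathbb S$ be the space of symmetric $n\times n$ matrices and $\mathbb P$ the cone of positive definite ones. Each $M\in\mathbb P$ determines a Moreau envelope

$$e_Mf(x):=\inf_p\Big\{f(p)+\tfrac12\big\langle x-p,\,M^{-1}(x-p)\big\rangle\Big\}. \tag{1.1}$$

We write $e_\lambda f$ when $M=\lambda I$. For convex $f$, each envelope has the same minimizers and infimum as $f$ and is of class $\mathcal C^{1+}$, meaning that its gradient is locally Lipschitz continuous.

At second order the regularizing effect stops. Following work of Lemaréchal and Sagastizábal [11] on finite convex functions, Poliquin and Rockafellar [15] distinguished four levels of regularity of $e_\lambda f$ at a prox-regular minimizer: a second-order expansion, a Hessian, a strict Hessian, and the $\mathcal C^2$ property. They showed that each is equivalent to a generalized version of the same property for $f$. Later developments of this theory include [7] and [10].

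Changing the metric cannot help, since it amounts to a change of coordinates. But Theorem 3.9 of [15] also says where the singularities lie. A second-order defect of $f$ at a pair $(p,v)$ with $v\in\partial f(p)$ appears in $e_\lambda f$ at $p+\lambda v$, and hence in $e_Mf$ at $p+Mv$. Unless $v=0$, the singularity moves with $M$, while the minimizers stay fixed. This suggests our question: *can the singularities be removed by averaging over the metric, and how many metrics does it take?*

For a probability measure $\mu$ on $\mathbb P$, put

$$E_\lambda f(x):=\int e_{\lambda M}f(x)\,d\mu(M),\qquad Ef:=E_1f. \tag{1.2}$$

Note that $E_\lambda f=\lambda^{-1}E(\lambda f)$. The answer involves the following notion.

**Definition 1.1.** *A law is a Borel probability measure $\mu$ on $\mathbb P$ under which $\kappa(M):=|M|+|M^{-1}|$ has finite moments of all orders, $|\cdot|$ being the operator norm. It is diffuse if, for every $A\in\mathbb S$ and every $N$,*

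$$\sup_{|u|=1}\Big|\int e^{-i\langle\xi,Mu\rangle}\det(A+M)\,d\mu(M)\Big|=O\big(|\xi|^{-N}\big)\quad\text{as }|\xi|\to\infty. \tag{1.3}$$

The integral is a Fourier transform on $\mathbb S$, evaluated at $\xi\odot u:=\frac12(\xi u^T+u\xi^T)$, a matrix of Frobenius norm at least $|\xi|/\sqrt2$. Every law with a Schwartz density on $\mathbb S$ is therefore diffuse. This covers the smooth densities with compact support in $\mathbb P$, and also the density

$$\rho(M)=c\,\exp\big(-\operatorname{tr}M-\operatorname{tr}M^{-1}\big),\qquad M\in\mathbb P. \tag{1.4}$$

In Section 3 we prove that, for a diffuse law and convex $f$, the average $Ef$ is $\mathcal C^\infty$ off $\operatorname{argmin}f$, with derivative estimates whose constants do not depend on $f$. There is a local version for prox-regular $f$ and compactly supported laws. Among compactly supported laws, only the diffuse ones smooth every convex function in this way. For $n\ge2$ it is not enough to randomize the parameter $\lambda$ or a diagonal scaling, but a Hankel perturbation suffices. The least dimension of an adequate affine family turns out to be an invariant studied by Hopf [8] in connection with embeddings of projective spaces.

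Section 4 concerns the minimizer itself, where nothing moves. When all small $\lambda$ are considered, the first two levels of [15] are unchanged by averaging. Under quadratic growth, however, the last three levels coincide. We also characterize the strict Hessian property without any growth assumption.

In Section 5, $f$ is convex and $\mu$ is a diffuse law with positive density, such as (1.4). Quadratic growth of $f$ is then equivalent to local strong convexity of $Ef$. Together with twice epi-differentiability at the minimizer, it gives local superlinear convergence of the classical Newton iteration for $Ef$. By comparison, the Newton methods for $e_\lambda f$ in [6], [9] and [14] assume a form of semismoothness along with a stability condition such as tilt stability. We make no claim about the cost of evaluating (1.2).

Several earlier constructions are related to (1.2). Randomized smoothing [4] and Laplace approximation of envelopes [20] can produce $\mathcal C^\infty$ functions, but in general they displace the minimizers. Integrals of proximal mappings are studied by Bùi and Combettes [2] from the standpoint of monotonicity. Azagra and Ferrera [1] construct smooth convex functions with a prescribed set of minimizers, and smoothing of support functions by averaging is classical [18]. Our estimates have the same form as those for the regularized distance [19, Ch. VI]. Their proof borrows Minty's parametrization [13] and the polynomial expansion of Jacobians that underlies Steiner formulas and Hessian measures [3]. We have not found the smoothing effect of (1.2) considered before.

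## 2. Variable Metrics and Prox-Regularity

Throughout, $f$ is proper and l.s.c., and $\partial f$ is its limiting subgradient mapping. For $p\in\operatorname{dom}f$ and $t>0$, put

$$f_{p,t}(\xi):=\big[f(p+t\xi)-f(p)\big]/t^2 .$$

Direct calculation gives

$$e_Mf_{p,t}(\xi)=\big[e_Mf(p+t\xi)-f(p)\big]/t^2, \tag{2.1}$$

$$e_M\big(f+\langle w,\cdot\rangle\big)(x)=e_Mf(x-Mw)+\langle w,x\rangle-\tfrac12\langle w,Mw\rangle. \tag{2.2}$$

Formula (2.1) also holds with $E_\lambda$ in place of $e_M$. We recall some terminology from [15] and [16], specialized to a minimizer and the subgradient $0$.

**Definition 2.1.** *Let $\bar x\in\operatorname{argmin}f$.*

(a) *$f$ is prox-regular at $\bar x$ if there are $\varepsilon,r>0$ such that*
$$f(x')\ge f(x)+\langle v,x'-x\rangle-\tfrac r2|x'-x|^2$$
*whenever $v\in\partial f(x)$ and $|x-\bar x|$, $|x'-\bar x|$, $|v|$, $f(x)-f(\bar x)$ are all less than $\varepsilon$.*

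(b) *$f$ is twice epi-differentiable at $\bar x$ if $f_{\bar x,t}$ epi-converges as $t\searrow0$. It is generalized twice differentiable there if, in addition, the limit is generalized quadratic, that is, a quadratic form on a linear subspace and $\infty$ elsewhere.*

(c) *$f$ has quadratic growth at $\bar x$ if $f(x)\ge f(\bar x)+c|x-\bar x|^2$ near $\bar x$ for some $c>0$.*

A function $g$ minimized at $\bar x$ has a *second-order expansion* there if $g_{\bar x,t}$ converges uniformly on bounded sets to a finite continuous function. It has a *Hessian* there if that limit is a quadratic form.

**Theorem 2.2** [15](Thms. 2.4, 3.5, 3.8). *Let $f$ be prox-regular at $\bar x\in\operatorname{argmin}f$. For every sufficiently small $\lambda>0$, the function $e_\lambda f$ is $\mathcal C^{1+}$ near $\bar x$, and the following hold.*

(a) *$f$ is twice epi-differentiable at $\bar x$ if and only if $e_\lambda f$ has a second-order expansion at $\bar x$.*

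(b) *$f$ is generalized twice differentiable at $\bar x$ if and only if $e_\lambda f$ has a Hessian at $\bar x$, and if and only if $\nabla e_\lambda f$ is differentiable at $\bar x$.*

Given a law $\mu$, fix $\sigma\in[0,\frac12]$ such that $\sigma|M|\le\frac12$ on the support of $\mu$. Call $M\in\mathbb P$ *admissible* if $\sigma|M|\le\frac12$. The admissible matrices form a convex set containing $I$. One can always take $\sigma=0$, and one can take $\sigma>0$ if $\mu$ has compact support (always understood as a compact subset of $\mathbb P$).

Let $\mathcal F_\sigma$ be the class of proper, l.s.c. functions $f$ for which $f+\frac\sigma2|\cdot|^2$ is convex. For these,

$$\langle p'-p,v'-v\rangle\ge-\sigma|p'-p|^2\quad\text{when } v\in\partial f(p),\ v'\in\partial f(p'). \tag{2.3}$$

Put $\operatorname{crit}f:=\{x\mid0\in\partial f(x)\}$. For convex $f$ this is $\operatorname{argmin}f$.

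**Proposition 2.3.** *Let $f\in\mathcal F_\sigma$, and let $M,N$ be admissible.*

(a) *The gradient $v_M:=\nabla e_Mf$ exists and is Lipschitz continuous with constant $|M^{-1}|$. The unique minimizer in (1.1) is $x-Mv_M(x)$, and $v=v_M(x)$ if and only if $v\in\partial f(x-Mv)$. In particular, the zero set of $v_M$ is $\operatorname{crit}f$.*

(b) *One has*
$$v_M\big(x+(M-N)v_N(x)\big)=v_N(x),\qquad |v_M(x)-v_N(x)|\le|M^{-1}|\,|M-N|\,|v_N(x)|. \tag{2.4}$$

(c) *$Ef$ is finite and $\mathcal C^{1+}$, with $\nabla Ef=\int v_M\,d\mu$ and $|\nabla Ef|\le C|v_I|$, where $C$ depends only on $\mu$. It has the same infimum and minimizers as $f$. Moreover, $E_\lambda f$ increases pointwise to $f$ as $\lambda\searrow0$.*

**Proof.** Since $M^{-1}\ge2\sigma I$, the expression minimized in (1.1) is strongly convex in $p$. It becomes jointly convex in $(x,p)$ when $\sigma|x|^2$ is added, because
$$|x-p|^2+|x|^2-\tfrac12|p|^2=\tfrac12|2x-p|^2.$$
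Thus $e_Mf+\sigma|\cdot|^2$ is convex, while $e_Mf-\frac12\langle\cdot,M^{-1}\cdot\rangle$ is concave. As $2\sigma\le|M^{-1}|$, this gives differentiability and the Lipschitz constant. The minimizer $p$ furnishes a quadratic function touching $e_Mf$ from above at $x$, so $v_M(x)=M^{-1}(x-p)$. The optimality condition gives the rest of (a).

The identity in (2.4) follows from (a), and the inequality then follows from the Lipschitz bound. Taking $N=I$, and testing each of $e_Mf(x)$ and $e_If(x)$ at the minimizer for the other, we get

$$|v_M(x)|\le\kappa(M)^2|v_I(x)|,\qquad |e_Mf(x)-e_If(x)|\le\kappa(M)^6|v_I(x)|^2. \tag{2.5}$$

These bounds justify integration and differentiation in (1.2). We have $\inf f\le e_Mf\le f$, and $e_Mf(x)=\inf f$ only when $x\in\operatorname{argmin}f$. Hence the infimum and the minimizers are preserved. Finally, $e_{\lambda M}f\nearrow f$ for each $M$, and monotone convergence applies. □

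**Proposition 2.4.** *Let $f_j\in\mathcal F_\sigma$.*

(a) *If $f_j(0)=0$, $w_j\in\partial f_j(0)$ and $w_j\to w$, then a subsequence epi-converges to some $g\in\mathcal F_\sigma$ with $g(0)=0$ and $w\in\partial g(0)$.*

(b) *If $f_j$ epi-converges to $g\in\mathcal F_\sigma$, then $e_Mf_j\to e_Mg$ for admissible $M$, and $E_\lambda f_j\to E_\lambda g$ for $\lambda\in(0,1]$. Both the functions and their gradients converge locally uniformly.*

**Proof.** Part (a) follows from compactness of epi-convergence and preservation of convexity [17](Thms. 7.6, 7.17), together with the inequality $f_j(\xi)\ge\langle w_j,\xi\rangle-\frac\sigma2|\xi|^2$.

In (b), the convex functions minimized in (1.1) epi-converge to a strongly convex function, so their minimum values converge [17](7.32, 7.33). For functions whose gradients share a Lipschitz constant, pointwise convergence implies locally uniform convergence of the functions and their gradients. This proves the assertion for $e_M$. Dominated convergence, using (2.5) for $\lambda f_j$, then gives the assertion for $E_\lambda$. □

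The next result reduces the prox-regular case to $\mathcal F_\sigma$ by means of the proximal hull [17](Ex. 1.44).

**Proposition 2.5.** *Suppose that $\mu$ has compact support, $\sigma>0$, and $f$ is prox-regular at $\bar x\in\operatorname{argmin}f$. There exist $\lambda_0>0$ and a function $\hat f$, with $\lambda_0\hat f\in\mathcal F_\sigma$ and $\bar x\in\operatorname{argmin}\hat f$, such that for each $\lambda\in(0,\lambda_0]$*
$$e_\lambda f=e_\lambda\hat f\quad\text{and}\quad E_\lambda f=E_\lambda\hat f\quad\text{near }\bar x.$$
*Each property in Definition 2.1(b),(c) holds for $f$ if and only if it holds for $\hat f$.*

**Proof.** Choose $\tau>0$ such that $e_\tau f$ is differentiable near $\bar x$, and put
$$\hat f(p):=\sup_z\big\{e_\tau f(z)-|z-p|^2/2\tau\big\},\qquad\lambda_0:=\sigma\tau.$$
Then $\hat f+|\cdot|^2/2\tau$ is convex, $e_\tau f\le\hat f\le f$, and $e_\tau\hat f=e_\tau f$. In particular, $\bar x$ minimizes $\hat f$.

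Fix $\lambda\le\lambda_0$, and let $M$ range over the compact set $\lambda(\operatorname{supp}\mu\cup\{I\})$. Put $v=\nabla e_M\hat f(x)$, $p=x-Mv$ and $z=p+\tau v$. Since $|v|\le|M^{-1}||x-\bar x|$, the function $e_\tau f$ is differentiable at $z$ for all $x$ in a neighborhood of $\bar x$ independent of $M$.

By touching from above, any minimizer in the definition of either $e_\tau f(z)$ or $e_\tau\hat f(z)$ must equal $z-\tau\nabla e_\tau f(z)$. The first minimum is attained, and the second is attained at $p$ because $v\in\partial\hat f(p)$. Hence $f(p)=\hat f(p)$, which gives $e_Mf(x)\le e_M\hat f(x)$. The reverse inequality is clear.

The properties in Definition 2.1(b) transfer by Theorem 2.2. For quadratic growth, observe that a minimizer $p$ for $e_\lambda f(x)$ satisfies $|p-x|\le|x-\bar x|$. Thus quadratic growth passes from $f$ to $e_\lambda f$, and it passes back because $e_\lambda f\le f$. The same is true of $\hat f$. □

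## 3. Smoothness Away from Critical Points

We rewrite the average over metrics as an integral over the graph of $\partial f$, in which $x$ enters only through a smooth kernel.

**Theorem 3.1.** *Let $\mu$ be diffuse and $f\in\mathcal F_\sigma$. Then $Ef$ is $\mathcal C^\infty$ on the open set $\mathbb R^n\setminus\operatorname{crit}f$, where*

$$|\nabla^kEf(x)|\le C_k\,|\nabla e_If(x)|^{2-k},\qquad k\ge1. \tag{3.1}$$

*The constants depend only on $k$ and $\mu$.*

**Proof.** *Step 1: the densities.* Let $\mathcal W$ be the linear span of the polynomials $M\mapsto\det(A+M)$, $A\in\mathbb S$. It is finite-dimensional; let $W_1,\dots,W_m$ be a basis. For $H\in\mathbb S$, put
$$J_H(M):=\det\big(I+(M-I)H\big).$$
If $H$ is invertible, then $J_H(M)=\det H\cdot\det(H^{-1}-I+M)$. By continuity, $J_H\in\mathcal W$ for every $H$. Thus $J_H=\sum_lc_l(H)W_l$ with continuous coefficients $c_l$.

For $|u|=1$, consider the functions
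$$\xi\mapsto\int e^{-i\langle\xi,Mu\rangle}W_l(M)\,d\mu(M).$$
They decay rapidly by (1.3), and their derivatives of each order are bounded by the moment assumption, uniformly in $u$ in both cases. The interpolation inequality
$$\|\nabla^k\phi\|_\infty\le C\big(\|\phi\|_\infty+\|\phi\|_\infty^{1/2}\|\nabla^{2k}\phi\|_\infty^{1/2}\big)$$
on unit balls shows that they form a bounded subset of the Schwartz space.

By Fourier inversion, the image of $W_l\,d\mu$ under $M\mapsto Mu$ has a density $g_{l,u}(y)$. These densities are jointly continuous in $(u,y)$ and bounded in the Schwartz space. Since $|Mu|^2\le|M|\langle Mu,u\rangle$,

$$\operatorname{supp}g_{l,u}\subset\{y\mid\langle y,u\rangle\ge2\sigma|y|^2\}. \tag{3.2}$$

In particular, $g_{l,u}$ and all its derivatives vanish where $\langle y,u\rangle\le0$. Combining Taylor's formula at that half-space with rapid decay gives, for $\langle y,u\rangle>0$ and all $k,N$,

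$$|\nabla^kg_{l,u}(y)|\le C_{k,N}\,\omega^{-N},\qquad\omega:=\frac{2+4|y|}{\min\{1,\langle y,u\rangle\}}. \tag{3.3}$$

*Step 2: the kernel.* Parametrize the graph of $\partial f$ by $v(z):=v_I(z)$ and $p(z):=z-v(z)$. By (2.4), the mapping
$$\Phi_M(z):=p(z)+Mv(z)$$
is a bi-Lipschitz bijection of $\mathbb R^n$, with inverse $x\mapsto x+(I-M)v_M(x)$, and $v_M\circ\Phi_M=v$.

For almost every $z$, the matrix $H(z)=\nabla v(z)$ exists, is symmetric, and has norm at most $1$. At such $z$, the Jacobian determinant of $\Phi_M$ is $J_{H(z)}(M)$. It is nonzero for every admissible $M$ and equals $1$ at $M=I$, so it is positive. For a continuous function $\varphi$ with compact support disjoint from $\operatorname{crit}f$, we obtain

$$\int\varphi(x)v_M(x)\,dx=\int\varphi\big(p(z)+Mv(z)\big)\,v(z)\,J_{H(z)}(M)\,dz .$$

Integrate with respect to $\mu$. Fubini's theorem applies by (2.5), and Step 1 gives

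$$\int\varphi(x)\nabla Ef(x)\,dx=\int\!\Big(\int\varphi(x)K(x,z)\,dx\Big)dz. \tag{3.4}$$

Here $K(x,z)=0$ if $v(z)=0$. Otherwise, writing $p=p(z)$, $v=v(z)$ and $u=v/|v|$,

$$K(x,z):=\frac v{|v|^n}\sum_lc_l\big(H(z)\big)\,g_{l,u}\Big(\frac{x-p}{|v|}\Big).$$

*Step 3: the estimate.* Fix $x\notin\operatorname{crit}f$, and put $w=v_I(x)$ and $s=|w|>0$. Suppose that $\nabla_x^kK(x,z)\ne0$, where $k\ge0$, and write $a:=x-p=|v|y$. Then $\langle y,u\rangle>0$, and (3.2) gives $\sigma|a|^2\le\frac12\langle a,v\rangle$.

Apply (2.3) to the pairs $(x-a,v)$ and $(x-w,w)$. Using $\sigma\le\frac12$, we find
$$\begin{aligned}\langle a,v\rangle+s^2&\le s|v|+s|a|+\sigma(s+|a|)^2\\&\le s|v|+2s|a|+\tfrac12s^2+\tfrac12\langle a,v\rangle .\end{aligned}$$
Therefore
$$\langle y,u\rangle|v|^2+s^2\le(2+4|y|)\,s|v| .$$
It follows that $s/\omega\le|v|\le\omega s$, and hence $|z-x|=|v-a|\le\omega^2s$. Taking $N=3n+k+1$ in (3.3), we obtain

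$$|\nabla_x^kK(x,z)|\le C|v|^{1-n-k}\omega^{-N}\le C's^{1-n-k}\Big(1+\frac{|z-x|}s\Big)^{-n-1}.$$

This gives an integrable majorant in $z$, locally uniformly for $x\notin\operatorname{crit}f$. By (3.4), $\nabla Ef(x)=\int K(x,z)\,dz$ on that set, and we may differentiate under the integral any number of times. Integrating the bound yields $|\nabla^{k+1}Ef(x)|\le Cs^{1-k}$, which is (3.1). □

**Corollary 3.2.** *Let $\mu$ be diffuse with compact support, and let $f$ be prox-regular at $\bar x\in\operatorname{argmin}f$. For each sufficiently small $\lambda>0$ there is an open neighborhood $U$ of $\bar x$ such that $E_\lambda f$ is $\mathcal C^\infty$ on $\{x\in U\mid\nabla e_\lambda f(x)\ne0\}$.*

**Proof.** Apply Theorem 3.1 to $\lambda\hat f$, with $\hat f$ from Proposition 2.5. □

**Corollary 3.3.** *Let $\mu$ be diffuse, let $f_j$ epi-converge to $g$ in $\mathcal F_\sigma$, and let $\lambda\in(0,1]$. Then $E_\lambda f_j\to E_\lambda g$ with all derivatives, uniformly on compact sets disjoint from $\operatorname{crit}g$.*

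**Proof.** By Proposition 2.4(b), the functions $|\nabla e_I(\lambda f_j)|$ are eventually bounded above and away from zero on a neighborhood of such a set. Apply (3.1) and the Arzelà–Ascoli theorem. □

At a minimizer of a convex function, Theorem 2.2(b) and a change of coordinates show that the envelopes are twice differentiable for all metrics or for none. At other points the situation is different.

**Corollary 3.4.** *Let $\mu$ be diffuse, $f\in\mathcal F_\sigma$ and $x\notin\operatorname{crit}f$. Then $\nabla e_Mf$ is differentiable at $x$ for $\mu$-almost every $M$, and*
$$\nabla^2Ef(x)=\int\nabla^2e_Mf(x)\,d\mu(M).$$

**Proof.** Put $z(M)=\Phi_M^{-1}(x)$. The mapping $v_M=v\circ\Phi_M^{-1}$ is differentiable at $x$ unless $z(M)$ belongs to the Lebesgue null set $Z$ where $v$ is not differentiable.

Let $\mathcal K$ be a compact set of admissible matrices. On $\mathcal K$, $|v_M(x)|$ is bounded away from zero. If $M,N\in\mathcal K$ and both $z(M)$ and $z(N)$ lie in a ball $B$ of radius $\delta$, then
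$$|(M-N)v_N(x)|=\big|\Phi_M(z(N))-\Phi_M(z(M))\big|\le C\delta .$$
Because $1=J_0\in\mathcal W$, the random vectors $Mu$, $|u|=1$, have uniformly bounded densities. Fixing $N$, we conclude that $\mu\{M\in\mathcal K\mid z(M)\in B\}\le C'\delta^n$. Covering $Z$ by balls shows that $z(M)\notin Z$ almost surely. The formula follows by dominated convergence of difference quotients. □

For compactly supported laws, condition (1.3) is also necessary.

**Theorem 3.5.** *For a law $\mu$ with compact support, the following properties are equivalent:*

(a) *$\mu$ is diffuse;*

(b) *$Ef$ is $\mathcal C^\infty$ off $\operatorname{argmin}f$ for every proper, l.s.c., convex $f$;*

(c) *property* (b) *holds, with $|\nabla^kEf|\le C_k|\nabla Ef|^{2-k}$ off $\operatorname{argmin}f$ for all $k\ge2$ and constants independent of $f$.*

**Proof.** Theorem 3.1 and Proposition 2.3(c) show that (a) implies (c), and (c) implies (b). Assume (b). We first extract a uniform estimate by a category argument, and then test it on small perturbations.

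Put $q=\frac12|\cdot|^2$ and $R=\{p\mid1<|p|<3\}$. Let $X_0$ consist of the functions in $q+\mathcal C_c^\infty(R)$ whose Hessian is positive definite everywhere. Let $X$ be its closure for the uniform distance. This is a complete metric space of convex functions, each having $0$ as its only minimizer.

For $f\in X_0$, the diffeomorphism $\nabla f$ is the identity outside $R$, so it maps $R$ onto $R$. Suppose that $\kappa(M)\le\kappa_0$ on the support of $\mu$. For $M$ in that support and $p\in R$, the point $x=p+M\nabla f(p)$ satisfies
$$1/\kappa_0\le|x|\le3+3\kappa_0,$$
the first inequality because $\langle x,\nabla f(p)\rangle\ge|\nabla f(p)|^2/\kappa_0$. For $x$ outside this annulus, the minimizer in (1.1) therefore lies outside $R$, and $e_Mf(x)=e_Mq(x)$.

Thus $Tf:=Ef-Eq$ is supported in a fixed compact annulus. Since $E$ is nonexpansive for the uniform distance, this remains true for $f\in X$. By (b), $Tf\in\mathcal C_c^\infty(\mathbb R^n)$ for all $f\in X$.

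Fix a positive integer $N$, and put $k=N+(N+1)(n+3)$. The closed sets
$$X_m:=\big\{f\in X\ \big|\ |\widehat{Tf}(\xi)|\le m|\xi|^{-k}\text{ for }|\xi|\ge1\big\},\qquad m=1,2,\dots,$$
cover $X$. By Baire's theorem, some $X_m$ contains a neighborhood in $X$ of a function $f_*\in X_0$.

For $|v|=2$, define $p_v$ by $\nabla f_*(p_v)=v$, and put $A_v=\nabla^2f_*(p_v)$. The points $p_v$ form a compact subset of $R$. Choose $\chi,\beta\in\mathcal C_c^\infty(\mathbb R^n)$ such that $\chi=1$ near $0$, $p_v+\operatorname{supp}\chi\subset R$ for all $v$, and $\int\beta=1$. Define

$$f^s(p):=f_*(p)+\tfrac12\chi(p-p_v)\big\langle p-p_v,B(p-p_v)\big\rangle+s\varepsilon^3\beta\Big(\frac{p-p_v}\varepsilon\Big).$$

There are $\delta,\varepsilon_0>0$, independent of $v$, such that $f^s\in X_0\cap X_m$ whenever $B\in\mathbb S$, $|B|\le\delta$, $0<\varepsilon\le\varepsilon_0$ and $0\le s\le1$.

The derivative of $e_Mf^s(x)$ with respect to $s$ is $\varepsilon^3\beta((p-p_v)/\varepsilon)$, evaluated at the minimizer $p$ in (1.1). The substitution $x=p+M\nabla f^s(p)$ therefore gives

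$$\widehat{Tf^1}(\xi)-\widehat{Tf^0}(\xi)=\varepsilon^3\int_0^1\!\!\int\beta\Big(\frac{p-p_v}\varepsilon\Big)e^{-i\langle\xi,p\rangle}F\big(\xi,\nabla f^s(p),\nabla^2f^s(p)\big)\,dp\,ds,$$

where
$$F(\xi,v,A):=\int e^{-i\langle\xi,Mv\rangle}\det(I+MA)\,d\mu(M).$$

On the support of the integrand, $p$, $\nabla f^s(p)$ and $\nabla^2f^s(p)$ differ from $p_v$, $v$ and $A_v+B$ by $O(\varepsilon)$, uniformly in the parameters. For $|\xi|\ge1$, the right side consequently equals
$$\varepsilon^{n+3}\Big[e^{-i\langle\xi,p_v\rangle}F(\xi,v,A_v+B)+O(\varepsilon|\xi|)\Big].$$
Hence
$$|F(\xi,v,A_v+B)|\le C\varepsilon|\xi|+2m\,\varepsilon^{-n-3}|\xi|^{-k}.$$
For large $|\xi|$, the choice $\varepsilon=|\xi|^{-N-1}$ makes this $O(|\xi|^{-N})$, uniformly in $v$ and $B$.

Now $F(\xi,v,\cdot)$ is a polynomial of degree at most $n$. We have bounded it on a ball of fixed radius whose center stays in a bounded set. By equivalence of norms on polynomials, the same order of decay holds at each fixed $A\in\mathbb S$, uniformly for $|v|=2$. For invertible $A$ we have $\det(A+M)=\det A\cdot\det(I+MA^{-1})$, and by continuity these polynomials span $\mathcal W$. This proves (1.3). □

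For $n\ge3$, the determinants in (1.3) cannot be omitted. Let $\rho$ be a smooth probability density with compact support in $\mathbb P$, and let $Y_0$ be the $\odot$-product of the first two coordinate vectors. Choose a real function $\phi\in\mathcal C_c^3(\{\rho>0\})$ such that $\hat\phi(tY_0)$ does not decay rapidly as $t\to\infty$. Let $P(Y)$ be the leading $3\times3$ minor of $Y$. For small $\delta>0$, the function $\rho+\delta P(\partial)\phi$ is a probability density.

Since $P(\xi\odot u)=0$, each vector $Mu$ has the same distribution under this density as under $\rho$. But the entry $M_{33}$ belongs to $\mathcal W$, and the Fourier transform of $M_{33}P(\partial)\phi$ at $tY_0$ is a nonzero constant times $t^2\hat\phi(tY_0)$. The new law is therefore not diffuse.

We turn to the number of parameters required.

**Theorem 3.6.** *Let $\mathcal L$ be a linear subspace of $\mathbb S$, let $M_0\in\mathbb P$, and put $\mathcal A=(M_0+\mathcal L)\cap\mathbb P$. The following properties are equivalent:*

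(a) *$\mathcal Lv=\mathbb R^n$ for every $v\ne0$;*

(b) *every law with a $\mathcal C_c^\infty$ density on $\mathcal A$ is diffuse;*

(c) *some law concentrated on $\mathcal A$ makes $Ef$ twice differentiable off $\operatorname{argmin}f$ for every proper, l.s.c., convex $f$.*

**Proof.** Let $b(\xi,v)$ be the orthogonal projection of $\xi\odot v$ onto $\mathcal L$. Property (a) says that $b(\xi,v)\ne0$ whenever $\xi,v\ne0$. By compactness, it implies $|b(\xi,u)|\ge c|\xi|$ for unit vectors $u$, with $c>0$. Up to a factor of modulus one, the integral in (1.3) is the Fourier transform of a $\mathcal C_c^\infty$ function on $\mathcal L$, evaluated at $b(\xi,u)$. Thus (a) implies (b). Theorem 3.1 shows that (b) implies (c).

If (a) fails, there are $\xi,v\ne0$ such that $\langle\xi,Mv\rangle$ has a constant value $\gamma$ on $\mathcal A$. Let $f(x)=\langle v,x\rangle$ when $\langle\xi,x\rangle\le0$, and $f(x)=\infty$ otherwise. By (2.2),
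$$e_Mf(x)=\langle v,x\rangle-\tfrac12\langle v,Mv\rangle+\frac{\max\{0,\langle\xi,x\rangle-\gamma\}^2}{2\langle\xi,M\xi\rangle}.$$
For any law on $\mathcal A$, the average fails to be twice differentiable on the hyperplane $\langle\xi,x\rangle=\gamma$. Its gradient there is $v\ne0$, so these points are not minimizers. □

For $n\ge2$, scalar matrices and diagonal matrices both violate (a). Recall that a bilinear map $b$ is *nonsingular* if $b(\xi,v)=0$ forces $\xi=0$ or $v=0$; see [5] for background. The bounds on such maps used below are classical.

**Corollary 3.7.** *The least dimension $\nu(n)$ of a family $\mathcal A$ with the properties in Theorem 3.6 is the least $k$ for which there is a nonsingular symmetric bilinear map $\mathbb R^n\times\mathbb R^n\to\mathbb R^k$. In particular,*
$$n\le\nu(n)\le2n-1.$$
*One has $\nu(n)=n$ exactly for $n=1,2$, and $\nu(n)=2n-1$ whenever $n=2^j+1$ with $j\ge1$.*

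**Proof.** The preceding proof produces such a map with values in $\mathcal L$. Conversely, the symmetric matrices representing the components of a nonsingular symmetric map span a subspace satisfying (a). Clearly $\nu(n)\ge n$. Multiplication of polynomials of degree less than $n$ gives $k=2n-1$; here $\mathcal L$ consists of the Hankel matrices. Real and complex multiplication give $k=n$ for $n=1,2$.

For $n\ge3$ we use Hopf's argument [8]. Given a nonsingular symmetric $b$, the mapping $[v]\mapsto b(v,v)/|b(v,v)|$ from $\mathbb RP^{n-1}$ to $S^{k-1}$ is injective, because
$$b(v,v)-t^2b(w,w)=b(v+tw,v-tw).$$
It is an immersion, because $b(v,\xi)=t\,b(v,v)$ forces $\xi=tv$. It is not onto, since $\mathbb RP^{n-1}$ is not a sphere. Hence $\mathbb RP^{n-1}$ embeds smoothly in $\mathbb R^{k-1}$.

If $d$ is a power of $2$, then $\mathbb RP^d$ does not embed smoothly in $\mathbb R^{2d-1}$ [12, §11]. Taking the largest such $d\le n-1$, we obtain $k\ge2d+1>n$. When $d=n-1$, this reads $k\ge2n-1$. □

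## 4. Expansions at a Minimizer

In this section we assume:

**(H)** *The law $\mu$ is diffuse and $\bar x\in\operatorname{argmin}f$. Either $f$ is convex, or $f$ is prox-regular at $\bar x$ and $\mu$ has compact support.*

By Proposition 2.5 and a rescaling of $f$ and $\lambda$, we may suppose in the proofs that $f\in\mathcal F_\sigma$, $\bar x=0$, $f(0)=0$ and $\lambda\le1$.

**Theorem 4.1.** *Under* (H), *the following hold.*

(a) *$f$ is twice epi-differentiable at $\bar x$ if and only if $E_\lambda f$ has a second-order expansion at $\bar x$ for all sufficiently small $\lambda>0$.*

(b) *$f$ is generalized twice differentiable at $\bar x$ if and only if $E_\lambda f$ has a Hessian at $\bar x$ for all sufficiently small $\lambda>0$.*

(c) *Suppose that $f$ is twice epi-differentiable and has quadratic growth at $\bar x$. For sufficiently small $\lambda>0$, or for every $\lambda>0$ if $f$ is convex, $E_\lambda f$ is $\mathcal C^\infty$ on a punctured neighborhood of $\bar x$. With $D_\lambda:=\lim_{t\searrow0}(E_\lambda f)_{\bar x,t}$, one has*

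$$\nabla^kE_\lambda f(\bar x+\xi)=\nabla^kD_\lambda(\xi)+o\big(|\xi|^{2-k}\big),\qquad k\ge1, \tag{4.1}$$

*as $0\ne\xi\to0$. In particular, the semismoothness relation*

$$\nabla E_\lambda f(x)-\nabla^2E_\lambda f(x)(x-\bar x)=o(|x-\bar x|) \tag{4.2}$$

*holds as $x\to\bar x$ with $x\ne\bar x$.*

**Proof.** If $f_{0,t}$ epi-converges to $h$, then (2.1) and Proposition 2.4(b) give an expansion with $D_\lambda=E_\lambda h$. Conversely, suppose that the expansions exist. Any two epi-cluster points $h,h'$ of $f_{0,t}$ satisfy $E_\lambda h=E_\lambda h'$ for all small $\lambda$. Letting $\lambda\searrow0$ gives $h=h'$. Proposition 2.4(a) now proves (a).

If $h$ is generalized quadratic, every $e_Mh$ is a quadratic form, and so is $D_\lambda$. Conversely, suppose that the $D_\lambda$ are quadratic forms. They are nonnegative and increase to $h$. By homogeneity and the parallelogram identity, $\operatorname{dom}h$ is a linear subspace. On it, $h$ is a finite pointwise limit of quadratic forms, hence a quadratic form. This proves (b).

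In (c), the function $h$ is positively homogeneous of degree $2$, and $h\ge c|\cdot|^2$ for some $c>0$. Thus $e_Ih$ has the same homogeneity and is positive off the origin. Euler's identity shows that its gradient vanishes only at $0$, so $\operatorname{crit}h=\{0\}$. Apply Corollary 3.3 to $f_{0,t}$ on the unit sphere. Since
$$\nabla^kE_\lambda f_{0,t}(u)=t^{k-2}\nabla^kE_\lambda f(tu),$$
we obtain smoothness and (4.1). Relation (4.2) follows from $\nabla^2D_\lambda(\xi)\xi=\nabla D_\lambda(\xi)$. In the convex case the argument applies to $\lambda f$ for every $\lambda>0$. □

**Corollary 4.2.** *Assume* (H) *and quadratic growth at $\bar x$. The following properties are equivalent:*

(a) *$f$ is generalized twice differentiable at $\bar x$;*

(b) *$e_\lambda f$ has a Hessian at $\bar x$ for all sufficiently small $\lambda>0$;*

(c) *$E_\lambda f$ has a Hessian at $\bar x$ for all sufficiently small $\lambda>0$;*

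(d) *$\nabla E_\lambda f$ is strictly differentiable at $\bar x$ for all sufficiently small $\lambda>0$;*

(e) *$E_\lambda f$ is $\mathcal C^2$ near $\bar x$ for all sufficiently small $\lambda>0$.*

*If $f$ is convex, they imply that $E_\lambda f$ is $\mathcal C^2$ on all of $\mathbb R^n$ for every $\lambda>0$.*

**Proof.** Theorems 2.2 and 4.1(b) give the equivalence of (a), (b) and (c). Under (a), $D_\lambda$ is quadratic, so (4.1) for $k=1,2$ gives (e). Clearly (e) implies (d), and (d) implies (c). In the convex case $\operatorname{crit}f=\{\bar x\}$, and Theorem 3.1 covers all other points. □

For example, let $f:\mathbb R\to\mathbb R$ interpolate $x^2/2$ linearly between consecutive points $\pm1/j$, and let it agree with $x^2/2$ at $0$ and for $|x|\ge1$. This function is convex, and $f(x)=x^2/2+O(x^4)$. The second derivative of $e_\lambda f$ takes each of the values $0$ and $1/\lambda$ on intervals accumulating at $0$. Nevertheless, $E_\lambda f$ is $\mathcal C^2$ on $\mathbb R$ for every diffuse law.

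Without quadratic growth, the exact condition lies between differentiability and strict differentiability of $\nabla e_\lambda f$.

**Theorem 4.3.** *Under* (H), *the following properties are equivalent:*

(a) *$\nabla E_\lambda f$ is strictly differentiable at $\bar x$ for all sufficiently small $\lambda>0$;*

(b) *for all sufficiently small $\lambda>0$ there is a matrix $H_\lambda$ such that, as $x,x'\to\bar x$,*
$$\nabla e_\lambda f(x')-\nabla e_\lambda f(x)-H_\lambda(x'-x)=o\big(|x'-x|+|\nabla e_\lambda f(x)|\big). \tag{4.3}$$

**Proof.** We show that both are equivalent to the following condition.

(∗) There is a nonnegative generalized quadratic function $h$ such that $f_j:=f_{p_j,t_j}$ epi-converges to $h+\langle w,\cdot\rangle$ whenever $p_j\to0$, $0<t_j\to0$, $v_j\in\partial f(p_j)$ and $v_j/t_j\to w$.

Each of (a), (b) and (∗) implies that $f_{0,t}$ epi-converges to a generalized quadratic $h\ge0$. For (a), use Theorem 4.1(b). For (b), take $x=0$ and use Theorem 2.2(b). Fix this $h$. Then $H_\lambda$ must be $\nabla^2e_\lambda h$; put also $Q_\lambda=\nabla^2E_\lambda h$. By (2.2),

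$$\nabla e_\lambda\big(h+\langle w,\cdot\rangle\big)(\lambda w+\xi)=w+H_\lambda\xi,\qquad\nabla^2E_\lambda\big(h+\langle w,\cdot\rangle\big)\equiv Q_\lambda. \tag{4.4}$$

To prove (∗), it suffices by Proposition 2.4(a) to identify an arbitrary epi-cluster point $g$ of $f_j$. Such a function satisfies $g(0)=0$ and $w\in\partial g(0)$.

*(b) implies (∗).* Use (4.3) with $x=p_j+\lambda v_j$ and $x'=x+t_j\xi$. Since $\nabla e_\lambda f(x)=v_j=O(t_j)$, division by $t_j$ gives in the limit $\nabla e_\lambda g(\lambda w+\xi)=w+H_\lambda\xi$. By (4.4) and Proposition 2.3(a), $g$ and $h+\langle w,\cdot\rangle$ have the same subgradient mapping. Both belong to $\mathcal F_\sigma$ and vanish at $0$, so they coincide.

*(∗) implies (b).* Given $x_j,x_j'\to0$ with $x_j\ne x_j'$, put
$$v_j=\nabla e_\lambda f(x_j),\qquad p_j=x_j-\lambda v_j,\qquad t_j=|x_j'-x_j|+|v_j|.$$
Every subsequence has a further subsequence along which $v_j/t_j\to w$ and $(x_j'-x_j)/t_j\to\xi$. Along it, Proposition 2.4(b) and (4.4) give $[\nabla e_\lambda f(x_j')-v_j]/t_j\to H_\lambda\xi$. This proves (4.3).

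*(a) implies (∗).* Strict differentiability gives $\nabla E_\lambda g(\xi)-\nabla E_\lambda g(0)=Q_\lambda\xi$ for all small $\lambda$. Thus $E_\lambda g$ is convex, and the graph of its gradient is a translate of the linear subspace $\operatorname{gph}\nabla E_\lambda h$.

As $\lambda\searrow0$, the functions $E_\lambda g$ and $E_\lambda h$ increase, and hence epi-converge, to $g$ and $h$. By Attouch's theorem [17](Thm. 12.35), epi-convergence of proper, l.s.c., convex functions implies convergence of their subgradient graphs. Choose $z_\lambda\in\operatorname{gph}\nabla E_\lambda g$ tending to $(0,w)$. Passing to the limit in
$$\operatorname{gph}\nabla E_\lambda g=z_\lambda+\operatorname{gph}\nabla E_\lambda h$$
gives $\operatorname{gph}\partial g=(0,w)+\operatorname{gph}\partial h$. Again $g=h+\langle w,\cdot\rangle$.

*(∗) implies (a).* The mapping $\nabla E_\lambda f$ is Lipschitz continuous. It therefore suffices to show that $\nabla^2E_\lambda f(x_j)\to Q_\lambda$ whenever $x_j\to0$ through points where this derivative exists. Passing to subsequences, we have two cases.

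If no $x_j$ is critical, put $v_j=v_I(x_j)$, $t_j=|v_j|$ and $p_j=x_j-v_j$. We may assume that $v_j/t_j\to w$. The point $w$ is not critical for $g=h+\langle w,\cdot\rangle$, because $\nabla e_Ig(w)=w\ne0$. Corollary 3.3 and (4.4) yield
$$\nabla^2E_\lambda f(x_j)=\nabla^2E_\lambda f_j(v_j/t_j)\to Q_\lambda .$$

If every $x_j$ is critical, take $p_j=x_j$ and $v_j=0$. Choose $t_j\to0$ so small that $|\nabla E_\lambda f_j(\xi)-\nabla^2E_\lambda f(x_j)\xi|\le1/j$ on the unit ball. Since $\nabla E_\lambda f_j(\xi)\to Q_\lambda\xi$, the conclusion follows. □

Quadratic growth cannot be dropped from Corollary 4.2. Let $f$ be the even convex function on $\mathbb R$ with $f(0)=0$, with slope $4^{-j}$ on $(2^{-j-1},2^{-j})$ for $j\ge0$, and with slope $1$ beyond $1$. Then $f(x)=O(|x|^3)$, so $f$ is generalized twice differentiable at $0$. But for $p_j=2^{-j}$ and $t_j=v_j=4^{-j}$, the functions $f_{p_j,t_j}$ converge to $\max\{\xi,4\xi\}$, which violates (∗).

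The converse implications in this section use arbitrarily small values of $\lambda$. We do not know whether, for some diffuse law, a single value would suffice.

## 5. Strong Convexity and Newton's Method

We now suppose that $f$ is convex and that $\mu$ is a diffuse law with an everywhere positive density on $\mathbb P$, such as (1.4). Using all metrics has the further effect of removing degeneracy from the Hessian.

**Theorem 5.1.** *For such a law, let $f$ be convex and bounded below, and let $x\notin\operatorname{argmin}f$. Then*
$$\ker\nabla^2Ef(x)=\{\xi\mid f(\cdot+t\xi)=f\text{ for all }t\in\mathbb R\}.$$
*In particular, if $\operatorname{argmin}f$ is nonempty and bounded, $\nabla^2Ef$ is positive definite at every point outside it.*

**Proof.** Translation invariance of $f$ passes to $Ef$, which gives one inclusion.

Suppose that $\nabla^2Ef(x)\xi=0$. The Hessians in Corollary 3.4 are positive semidefinite, so $\nabla^2e_Mf(x)\xi=0$ for Lebesgue-almost every $M\in\mathbb P$. By (2.4), the mapping $M\mapsto v_M(x)$ is locally Lipschitz continuous, and
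$$v_{M+A}(x)=v_M\big(x-Av_{M+A}(x)\big).$$
Wherever $\nabla^2e_Mf(x)$ exists, the derivative of this mapping is therefore $A\mapsto-\nabla^2e_Mf(x)Av_M(x)$. It follows that $\langle\xi,v_M(x)\rangle$ has derivative zero almost everywhere and is constant on $\mathbb P$. The constant is $0$, since
$$\tfrac\lambda2|v_{\lambda I}(x)|^2\le e_If(x)-\inf f\qquad\text{for all }\lambda\ge1 .$$

If $\langle a,v\rangle>0$, the matrix $M=aa^T/\langle a,v\rangle+I-vv^T/|v|^2$ is positive definite and satisfies $Mv=a$. Proposition 2.3(a) now shows that

$$v\in\partial f(p),\quad\langle x-p,v\rangle>0\quad\Longrightarrow\quad\langle\xi,v\rangle=0. \tag{5.1}$$

Let $g=f^*-\langle x,\cdot\rangle$, where $f^*$ is the convex conjugate. The value $g(0)=-\inf f$ is finite and exceeds $\inf g=-f(x)$. Hence
$$U:=\{v\in\operatorname{ri}\operatorname{dom}g\mid g(v)<g(0)\}$$
is nonempty and open relative to the affine hull of $\operatorname{dom}f^*$.

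For $v\in U$, lower semicontinuity gives $t\in(0,1)$ with $g(v)<g(tv)$. The point $tv$ lies in $\operatorname{ri}\operatorname{dom}f^*$, so there is $p\in\partial f^*(tv)$. The subgradient inequality gives
$$0>g(v)-g(tv)\ge(1-t)\langle p-x,v\rangle .$$
Applying (5.1) to $tv\in\partial f(p)$, we obtain $\langle\xi,v\rangle=0$. Thus $\xi$ is orthogonal to $U$, and consequently to $\operatorname{dom}f^*$. Since $f=f^{**}$, the function $f$ is invariant along $\xi$. □

**Theorem 5.2.** *For a diffuse law with positive density on $\mathbb P$, a convex function $f$ and a point $\bar x\in\operatorname{argmin}f$, the following properties are equivalent:*

(a) *$f$ has quadratic growth at $\bar x$;*

(b) *$Ef$ is strongly convex on a neighborhood of $\bar x$;*

(c) *$Ef$ is strongly convex on every bounded convex set.*

**Proof.** Clearly (c) implies (b). Also (b) implies (a), because $f\ge Ef$ with equality at their common minimizer.

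Assume (a). Then $\operatorname{argmin}f=\{\bar x\}$, so $\nabla^2Ef$ is continuous and positive definite off $\bar x$. It remains to bound its least eigenvalue away from zero near $\bar x$; integration along segments will then give (c).

Let $x_j\to\bar x$ with $t_j:=|x_j-\bar x|>0$. Along a subsequence, $(x_j-\bar x)/t_j$ tends to a unit vector $u$, and $f_{\bar x,t_j}$ epi-converges to a convex function $h$ with $h(0)=0$ and $h\ge c|\cdot|^2$. Corollary 3.3 gives $\nabla^2Ef(x_j)\to\nabla^2Eh(u)$ along this subsequence. The limit is positive definite by Theorem 5.1, so the least eigenvalues cannot tend to zero. □

**Corollary 5.3.** *Let $\mu$ be diffuse with positive density on $\mathbb P$. Suppose that $f$ is convex, and is twice epi-differentiable with quadratic growth at $\bar x\in\operatorname{argmin}f$. Then the Newton step*
$$x^+=x-\big[\nabla^2Ef(x)\big]^{-1}\nabla Ef(x)$$
*is defined at every $x\ne\bar x$. From any starting point sufficiently near $\bar x$, the iteration either reaches $\bar x$ or converges to it Q-superlinearly.*

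**Proof.** By Theorems 5.1 and 5.2, the inverse Hessians exist and are bounded near $\bar x$. By (4.2),
$$x^+-\bar x=-\big[\nabla^2Ef(x)\big]^{-1}\big[\nabla Ef(x)-\nabla^2Ef(x)(x-\bar x)\big]=o(|x-\bar x|).\qquad\square$$

The ordinary envelope does not have these properties. The function $f(x_1,x_2)=\max\{x_1^2,x_2^2\}$ satisfies the hypotheses of Corollary 5.3 at the origin. On the open cone $|x_2|<|x_1|/(1+2\lambda)$, however, $e_\lambda f(x)=x_1^2/(1+2\lambda)$. Its Hessian is singular at points arbitrarily near the minimizer, for every $\lambda>0$.
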